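# A Short Proof of Strong Convergence for a Viscosity-Type Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ceng and Fong for a variational inclusion constrained by the fixed points of an asymptotically nonexpansive mapping. The setting is theirs: a uniformly convex and $q$-uniformly smooth Banach space with a weakly continuous duality mapping. The proof uses Banach's contraction principle and one elementary consequence of uniform convexity. It needs no demiclosedness principle, no sunny nonexpansive retraction and no lemma on recursive inequalities. Under the same conditions on the parameters, it also shows that the requirements $x_n-x_{n+1}\to0$ and $T^nx_n-T^{n+1}x_n\to0$ can be removed.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$, and let $A:C\to H$. The variational inequality problem asks for $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$. We write $\mathrm{VI}(C,A)$ for its solution set. Korpelevich's extragradient method [6] approaches this problem by two projected steps in each iteration. Replacing $P_C$ by the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ of an operator $B$, and adding a fixed point constraint, leads to the problem of finding
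$$z\in\Omega:=\mathrm{Fix}(T)\cap(A+B)^{-1}0. \tag{1.1}$$

For nonexpansive $T$, Takahashi, Takahashi and Toyoda [15] solved (1.1) in Hilbert spaces by a Halpern-type scheme. Sunthrayuth and Cholamjiak [14] treated uniformly convex and $q$-uniformly smooth spaces by a viscosity-type extragradient scheme.

In 2021, Ceng and Fong [5] extended the latter scheme to asymptotically nonexpansive $T$ (Algorithm 3.1 below). Their main result, [5, Theorem 3.1], assumes conditions (C1)–(C4) of Section 3. It states that the iterates converge strongly to the unique solution of the hierarchical variational inequality (HVI)
$$x^*\in\Omega,\qquad \langle (I-f)x^*,J(x^*-p)\rangle\le0\quad\forall p\in\Omega, \tag{1.2}$$
if and only if $x_n-x_{n+1}\to0$. Here $f$ is a contraction and $J$ is the normalized duality mapping.

We know of no other proof of that theorem. The closest general results are those of Saejung [9] and of Aoyama and Toyoda [1] on Halpern iterations of strongly nonexpansive mappings and sequences. They do not apply directly, because $T^n$ need not be nonexpansive. Moreover, the proof in [1] rests on Reich's convergence theorem, Maingé's lemma and a lemma on recursive inequalities.

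In this paper we prove the theorem of [5] directly, including the solvability of (1.2). Two observations shorten the argument. First, one estimate for an auxiliary implicit sequence produces $x^*$ and proves the inequality in (1.2) at every weak limit of approximate solutions. Thus we never need to show that such limits lie in $\Omega$. Second, the iterates need only be examined at indices where their distance to $x^*$ barely decreases. At those indices, uniform convexity forces the residuals to tend to zero.

Several ingredients come from earlier work. Implicit approximants go back to Browder [2], and their viscosity form to Moudafi [8]. Shioji and Takahashi tested them against approximate fixed points [12] and built them from averages of powers of an asymptotically nonexpansive mapping [13]. Averaging mappings to obtain common fixed points is Bruck's device [3]; see also [1, Lemma 4.3]. Step 3 below is a strong nonexpansiveness argument in the manner of Bruck and Reich [4]. Step 4 is a direct form of the subsequence idea of Maingé [7] and of Saejung and Yotkaew [10]. The expression for $z_n$ in Step 2 is already used in [5].

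## 2. Preliminaries

Let $E$ be a real Banach space that is uniformly convex, hence reflexive, and $q$-uniformly smooth with $1<q\le2$. Let $C\subset E$ be nonempty, closed and convex.

A gauge is a continuous, strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Its duality mapping $j:E\to E^*$ is determined by
$$\langle x,j(x)\rangle=\|x\|\varphi(\|x\|),\qquad \|j(x)\|=\varphi(\|x\|).$$
The gauges $t$ and $t^{q-1}$ give $J$ and $J_q$. All duality mappings are odd and agree at each point up to a positive factor, so any of them may be used in (1.2). We assume that, for some gauge, $j$ is *weakly continuous*: $x_n\rightharpoonup x$ implies $j(x_n)\to j(x)$ weak\*.

The $q$-uniform smoothness coefficient $\kappa_q$ is the constant in the following inequality, which characterizes $q$-uniform smoothness [16]:
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+\kappa_q\|y\|^q\quad\forall x,y\in E.$$
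Let $A:C\to E$ be $\alpha$-inverse-strongly accretive of order $q$. This means that $\alpha>0$ and $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ for $x,y\in C$. For $F_s:=I-sA$ with $s>0$, these two inequalities give
$$\|F_sx-F_sy\|^q\le\|x-y\|^q-s(\alpha q-\kappa_qs^{q-1})\|Ax-Ay\|^q .$$
Thus $F_s$ is nonexpansive for $0<s\le\nu:=(\alpha q/\kappa_q)^{1/(q-1)}$.

Let $B:C\to2^E$ be $m$-accretive. This means that $(I+sB)C=E$ for all $s>0$, and that $\langle\xi-\eta,J_q(x-y)\rangle\ge0$ for $\xi\in Bx$, $\eta\in By$. Pairing with $J_q(x-y)$ shows that
$$\|x-y\|\le\|x-y+s(\xi-\eta)\|\qquad(\xi\in Bx,\ \eta\in By,\ s>0). \tag{2.1}$$
So $J^B_s=(I+sB)^{-1}:E\to C$ is nonexpansive, and so is $G_s:=J^B_sF_s$ for $0<s\le\nu$. Directly from the definitions, $\mathrm{Fix}(G_s)=(A+B)^{-1}0$.

Let $T:C\to C$ be asymptotically nonexpansive, that is, $\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|$ with $\theta_n\to0$. We may take $\theta_n\ge0$. With $L=1+\sup_n\theta_n$, the triangle inequality gives
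$$\|x-T^nx\|\le nL\|x-Tx\|,\qquad \|x-Tx\|\le\|x-T^{n+1}x\|+L\|x-T^nx\|. \tag{2.2}$$

Our only lemma is a standard form of uniform convexity; compare Schu [11].

**Lemma 2.1.** *Let $e_n=\sum_{i=1}^k s_n^ie_n^i$ be convex combinations in $E$, with $k$ fixed and $\inf_{i,n}s_n^i>0$. Suppose that, for a bounded sequence $\{\rho_n\}$,*
$$\max_i\|e_n^i\|\le\rho_n+o(1)\quad\text{and}\quad\|e_n\|\ge\rho_n-o(1).$$
*Then $e_n^i-e_n^l\to0$ for all $i,l$.*

*Proof.* Put $R_n=\max_i\|e_n^i\|$, and choose a functional $\psi_n$ of norm one with $\langle e_n,\psi_n\rangle=\|e_n\|$. Then
$$\sum_i s_n^i\big(R_n-\langle e_n^i,\psi_n\rangle\big)=R_n-\|e_n\|\to0 .$$
Each bracket is nonnegative, so each tends to $0$. Hence $R_n-\frac12\|e_n^i+e_n^l\|\to0$. If $\|e_n^i-e_n^l\|\ge\varepsilon>0$ along a subsequence, then $\varepsilon/2\le R_n\le\sup_mR_m<\infty$ there, and the vectors $e_n^i/R_n$ and $e_n^l/R_n$ contradict uniform convexity. ∎

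## 3. Main results

Let $E,C,A,B,T$ be as in Section 2, and suppose that $\Omega\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $\delta\in[0,1)$.

**Algorithm 3.1** (Ceng and Fong [5]). Choose $r_n,\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$, together with $\sigma_n\in[0,1)$ and $\lambda_n>0$. Starting from any $x_0\in C$, set
$$\begin{aligned}
y_n&=\sigma_nx_n+(1-\sigma_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n),\\
z_n&=J^B_{\lambda_n}\big(x_n-\lambda_nAy_n+r_n(y_n-x_n)\big),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n .
\end{aligned}$$

**Theorem 3.1.** *In Algorithm 3.1, assume that*

- (C1) $\alpha_n\to0$, $\theta_n/\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $0<a\le\beta_n\le b<1$ *and* $0\le\sigma_n\le d<1$;
- (C3) $0<r\le r_n<1$ *and* $0<\lambda\le\lambda_n<\lambda_n/r_n\le\mu<(\alpha q/\kappa_q)^{1/(q-1)}$;
- (C4) $T^nx_n-T^{n+1}x_n\to0$.

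*Then the HVI (1.2) has exactly one solution $x^*$, and $x_n\to x^*$. In particular, the equivalence $x_n\to x^*\Leftrightarrow x_n-x_{n+1}\to0$ of [5, Theorem 3.1] holds, with both sides true.*

*Proof.* Put $G=G_\lambda$, $g=f-I$ and $c=(1-\delta)/2$. Since $f$ is a $\delta$-contraction,
$$2c\,\|x-y\|\varphi(\|x-y\|)\le\langle g(y)-g(x),j(x-y)\rangle\quad\forall x,y\in C. \tag{3.1}$$
If $x$ and $y$ both solve (1.2), the right side is nonpositive, so $x=y$.

Call a bounded sequence $\{w_n\}\subset C$ *almost fixed* if $w_n-Gw_n\to0$ and $w_n-Tw_n\to0$. Let $W$ be the set of weak limits of almost fixed sequences. Then $\Omega\subset W\subset C$.

**Step 1.** *There is $x^*\in\Omega$ such that*
$$\langle g(x^*),j(w-x^*)\rangle\le0\quad\forall w\in W. \tag{3.2}$$
*In particular, $x^*$ solves (1.2).*

Let $S_m=\frac13(G+T^m+T^{m+1})$. Choose positive numbers $t_m\to0$ with $t_m^2\ge\theta_m+\theta_{m+1}$, and consider only $m$ so large that $t_m\le c$. Then $S_m$ is $(1+t_m^2)$-Lipschitz, so $t_mf+(1-t_m)S_m$ is a $(1-ct_m)$-contraction of $C$. Its fixed point $v_m$ satisfies
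$$t_m\,g(v_m)=(1-t_m)(v_m-S_mv_m). \tag{3.3}$$
Fix $p\in\Omega$. From $\|v_m-p\|\le(1-ct_m)\|v_m-p\|+t_m\|g(p)\|$ we see that $\{v_m\}$ is bounded. Hence $v_m-S_mv_m\to0$ by (3.3).

Apply Lemma 2.1 to the three-term average $S_mv_m-p$, with $\rho_m=\|v_m-p\|$. It shows that each of $Gv_m$, $T^mv_m$ and $T^{m+1}v_m$ equals $v_m+o(1)$. By (2.2), $\{v_m\}$ is almost fixed. Passing to a subsequence, we have $v_m\rightharpoonup x^*$ for some $x^*\in W$.

Now let $\{w_n\}$ be any almost fixed sequence with $w_n\rightharpoonup w$, and put $R=\sup_{m,n}\|w_n-v_m\|$. Then
$$\begin{aligned}
\langle v_m-S_mv_m,j(w_n-v_m)\rangle&\le\big(\|w_n-S_mv_m\|-\|w_n-v_m\|\big)\varphi(\|w_n-v_m\|)\\
&\le\big(\|w_n-S_mw_n\|+t_m^2R\big)\varphi(R).
\end{aligned}$$
For fixed $m$, (2.2) gives $w_n-S_mw_n\to0$. Letting $n\to\infty$, and using (3.3) and the weak continuity of $j$, we obtain
$$\langle g(v_m),j(w-v_m)\rangle\le t_mR\varphi(R). \tag{3.4}$$
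Since $x^*\in W$, we may take $w=x^*$. Then (3.1) yields
$$2c\,\|x^*-v_m\|\varphi(\|x^*-v_m\|)\le t_mR\varphi(R)-\langle g(x^*),j(x^*-v_m)\rangle\to0 .$$
Thus $v_m\to x^*$ in norm, and $x^*\in\Omega$ because $G$ and $T$ are continuous. Letting $m\to\infty$ in (3.4) gives (3.2).

**Step 2.** *The sequence $\rho_n:=\|x_n-x^*\|$ is bounded.*

Put $u_n=G_{\lambda_n}x_n$ and $\Delta_n=\rho_n-\|u_n-x^*\|\ge0$. We can write
$$z_n=J^B_{\lambda_n}\big((1-r_n)x_n+r_nF_{\lambda_n/r_n}y_n\big),$$
where $F_{\lambda_n/r_n}$ is nonexpansive by (C3). The right side becomes $u_n$ if $y_n$ is replaced by $x_n$. It becomes $x^*$ if both $x_n$ and $y_n$ are replaced by $x^*$. Therefore
$$\|z_n-u_n\|\le\|y_n-x_n\|\le\|u_n-x_n\| \tag{3.5}$$
and
$$\|z_n-x^*\|\le(1-r_n)\rho_n+r_n\|y_n-x^*\|\le\rho_n-r_n(1-\sigma_n)\Delta_n .$$
For large $n$ we have $\theta_n\le c\alpha_n$, and hence
$$\begin{aligned}
\|x_{n+1}-x^*-\alpha_ng(x^*)\|&\le(\alpha_n\delta+\beta_n)\rho_n+\gamma_n(1+\theta_n)\|z_n-x^*\|\\
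&\le(1-c\alpha_n)\rho_n-\gamma_nr_n(1-\sigma_n)\Delta_n .
\end{aligned} \tag{3.6}$$
So $\rho_{n+1}\le\max\{\rho_n,\|g(x^*)\|/c\}$ for large $n$. Consequently $\{\rho_n\}$, $\{f(x_n)\}$ and $\{T^nz_n\}$ are bounded.

**Step 3.** *Suppose that $\rho_{n+1}\ge\rho_n-o(1)$ along an infinite set $K$ of indices. Then, along $K$,*
$$x_n-Gx_n\to0,\qquad x_n-T^nx_n\to0,\qquad x_n-x_{n+1}\to0 .$$

All limits in this step are taken along $K$. Since $\liminf\gamma_nr_n(1-\sigma_n)\ge(1-b)r(1-d)>0$, (3.6) forces $\Delta_n\to0$.

We have $\xi_n:=(x_n-u_n)/\lambda_n-Ax_n\in Bu_n$ and $-Ax^*\in Bx^*$. Put $\tau_n=\lambda_n/\nu$, which lies in $[\lambda/\nu,\mu/\nu]\subset(0,1)$. By (2.1),
$$\begin{aligned}
\rho_n-\Delta_n&\le\big\|u_n-x^*+\tfrac{\lambda_n}2(\xi_n+Ax^*)\big\|\\
&=\big\|\tfrac12(u_n-x^*)+\tfrac{1-\tau_n}2(x_n-x^*)+\tfrac{\tau_n}2(F_\nu x_n-F_\nu x^*)\big\| .
\end{aligned}$$
The three vectors in this convex combination have norm at most $\rho_n$. Lemma 2.1 gives $x_n-u_n\to0$, and then $x_n-z_n\to0$ by (3.5). Also $u_n=J^B_\lambda(u_n+\lambda\xi_n)$, so
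$$\|u_n-Gx_n\|\le\|u_n+\lambda\xi_n-F_\lambda x_n\|=(1-\lambda/\lambda_n)\|u_n-x_n\|\to0 .$$
Thus $x_n-Gx_n\to0$. Finally, since $\alpha_n\to0$ and $x_n-z_n\to0$,
$$x_{n+1}-x^*=\beta_n(x_n-x^*)+(1-\beta_n)(T^nx_n-x^*)+o(1).$$
Lemma 2.1 gives $x_n-T^nx_n\to0$, and hence $x_n-x_{n+1}\to0$.

**Step 4.** *We have $\rho_n\to0$.*

Fix $\varepsilon>0$. We show that
$$\rho_{n+1}\le\max\{\varepsilon,\ \rho_n-\tfrac12c\varepsilon\alpha_n\}\quad\text{for all large }n. \tag{3.7}$$
Suppose that this inequality fails on an infinite set $K$. By Step 3, (C4) and (2.2), the sequence $\{x_n\}_{n\in K}$ is almost fixed, and $x_n-x_{n+1}\to0$ along $K$. After shrinking $K$, we therefore have $x_{n+1}\rightharpoonup w\in W$ along $K$. Moreover, $\rho_{n+1}>\varepsilon$ and $\rho_n\ge\varepsilon-o(1)$ there.

Pair the vector on the left of (3.6) with $j(x_{n+1}-x^*)$. By (3.2) and the weak continuity of $j$, we get along $K$
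$$\rho_{n+1}\le(1-c\alpha_n)\rho_n+\alpha_n\frac{\langle g(x^*),j(x_{n+1}-x^*)\rangle}{\varphi(\rho_{n+1})}\le\rho_n-c\varepsilon\alpha_n+o(\alpha_n). \tag{3.8}$$
This contradicts the choice of $K$ and proves (3.7).

Since $\sum_n\alpha_n=\infty$, (3.7) forces $\rho_n\le\varepsilon$ for some large $n$, and then for all later $n$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. ∎

**Remark 3.2.** The proof in [5] defines $x^*$ through a sunny nonexpansive retraction onto $\Omega$, whose existence is not proved there, and it quotes the demiclosedness principle for asymptotically nonexpansive mappings. Step 1 replaces both. Step 3 replaces three chains of $q$-th power estimates, each involving an auxiliary convex function. Inequality (3.7) replaces the quoted lemma on recursive inequalities and removes the need to assume $x_n-x_{n+1}\to0$.

Condition (C4) was used only once, in Step 4. Taking two iterations at a time removes it as well.

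**Theorem 3.3.** *The conclusions of Theorem 3.1 hold under (C1)–(C3) alone.*

*Proof.* Steps 1–3 are unchanged. Fix $\varepsilon>0$, and suppose that
$$\rho_{n+2}\le\max\{\varepsilon,\ \rho_n-\tfrac12c\varepsilon(\alpha_n+\alpha_{n+1})\} \tag{3.9}$$
fails on an infinite set $K$. By (3.6), $\rho_{k+1}\le\rho_k+o(1)$ as $k\to\infty$, so Step 3 applies to both $K$ and $K+1$. Thus, along $K$, each of
$$x_{n+1},\quad x_{n+2},\quad Gx_n,\quad T^nx_n,\quad T^{n+1}x_{n+1}$$
equals $x_n+o(1)$. The same holds for $T^{n+1}x_n$, because $T^{n+1}$ is $L$-Lipschitz. By (2.2), $\{x_n\}_{n\in K}$ is almost fixed.

After shrinking $K$, both $x_{n+1}$ and $x_{n+2}$ converge weakly along $K$ to a point of $W$, and $\rho_n,\rho_{n+1},\rho_{n+2}\ge\varepsilon-o(1)$. So (3.8) holds at both $n$ and $n+1$. Adding these two inequalities contradicts the choice of $K$.

Hence (3.9) holds for all large $n$. The last paragraph of Step 4, applied to even and odd indices separately, gives $\rho_n\to0$. ∎

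In a Hilbert space we may take $q=2$, $\kappa_2=1$ and $j=I$. Let $B$ be the normal cone operator of $C$. Then $J_s^B=P_C$ and $(A+B)^{-1}0=\mathrm{VI}(C,A)$, so Theorem 3.3 gives the following strengthening of [5, Corollary 3.3].

**Corollary 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\to C$ be a contraction, $A:C\to H$ be $\alpha$-inverse-strongly monotone, and $T:C\to C$ be asymptotically nonexpansive with sequence $\{\theta_n\}$. Suppose that $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\neq\emptyset$. Run Algorithm 3.1 with $P_C$ in place of $J^B_{\lambda_n}$, and assume (C1)–(C3), where the last bound in (C3) reads $\mu<2\alpha$. Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ satisfying $\langle (I-f)x^*,x^*-p\rangle\le0$ for all $p\in\Omega$.*

For an illustration, let $C$ be the closed unit disc of $\mathbb R^2$, and set
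$$T(s,t)=(s,-t),\qquad A(s,t)=(\max\{s,0\},0),\qquad f\equiv(\tfrac12,\tfrac12).$$
Then $\theta_n=0$, $\alpha=1$ and $\Omega=[-1,0]\times\{0\}$. Take $\alpha_n=1/(n+3)$, $\beta_n=\sigma_n=r_n=\lambda_n=\frac12$ and $\gamma_n=\frac12-\alpha_n$. Here $\|T^n(s,t)-T^{n+1}(s,t)\|=2|t|$ for every $n$, so (C4) cannot be checked from $T$ alone. Corollary 3.4 nevertheless gives $x_n\to(0,0)$ from every starting point.
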